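# A Short Proof of the Convergence Rate for Pairwise Curve Synchronization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Pairwise synchronization aligns two noisy curves by smoothing them and fitting a time transformation by penalized least squares. Tang & Müller (2008) gave the rate $O\{(\delta^2+\lambda)^{1/2}\}+O_p(m^{-1/5})$ for this method, where $\delta$ measures amplitude variation, $\lambda$ is the penalty parameter, $m$ is the number of equispaced observations per curve and the bandwidth is of order $m^{-1/5}$. We give a short, self-contained proof. As in the original setting, the pairwise warping functions are linear splines with fixed knots, the individual warping functions have slopes bounded away from zero and infinity, and the errors are independent and centred with finite variance. The mean shape need only be continuously differentiable with no flat stretch, and the amplitude processes need only be continuous. The constant in the first term depends on the realized curves, which we show to be unavoidable.

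*Some key words:* Curve registration; Functional data analysis; Local linear smoothing; Rate of convergence; Time warping; Total variation.

## 1. INTRODUCTION

Curves in a sample often pass through the same features at different times, as when children reach their growth spurts at different ages. Such curves should be aligned before they are averaged. Alignment can be based on landmarks (Kneip & Gasser, 1992), which must be identified in every curve, or on an estimated template (Ramsay & Li, 1998). Tang & Müller (2008) avoid both by aligning the curves two at a time and averaging the resulting transformations. Their main result, Theorem 1, is a convergence rate for the pairwise step.

The original proof has six lemmas. It introduces an intermediate estimator for fully observed curves, treats the constraints through Kuhn–Tucker and Euler–Lagrange conditions, and twice applies a perturbation lemma for minimizers. That lemma requires the limiting criterion to grow quadratically away from its minimum, a property that is not verified there. The lemma also takes a square root, so a bound of order $m^{-1/5}$ on the criterion yields by itself only $m^{-1/10}$ for the minimizer.

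The closest later work is that of Chen & Müller (2022), who extend the method to curves in metric spaces, using uniform smoothing rates derived from empirical process theory. Their model has no amplitude process, and their condition (W2) keeps the speed of the mean trajectory away from zero, which excludes smooth peaks in real-valued curves. Other developments include a multivariate model built on pairwise synchronization (Carroll & Müller, 2023) and noise-free consistency results for pairwise alignment with Sobolev penalties (Wu, 2026). We are not aware of another proof of the theorem under its original assumptions.

Here we prove the theorem from two elementary inequalities. One bounds the smoothing error, and the other shows that a spline which nearly aligns two noise-free curves is close to the true warping function. They are joined by comparing the criterion at the estimate with its value at the truth. No intermediate estimator, optimality condition, second derivative or preliminary consistency argument is needed, and probability enters only through a maximal inequality for partial sums.

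The ingredients have precedents. Identifying a time transformation through accumulated total variation is the idea of Chakraborty & Panaretos (2021); see also Srivastava et al. (2011, Appendix B). Deducing Lipschitz stability from injectivity and compactness is familiar in finite-dimensional inverse problems (Bourgeois, 2013). The comparison with the truth is the usual starting point for least squares theory (van de Geer, 2000), and our summation by parts is a discrete form of a classical device in kernel estimation (Nadaraya, 1965). Our contribution is to combine these ideas into a short proof; no result from these works is assumed.

## 2. MODELS AND METHODS

### 2.1. Curves and warping functions

We use the model of Tang & Müller (2008). Let $\mathcal T=[0,T]$ and $t_j=Tj/m$. For $i=1,\dots,n$ and $j=1,\dots,m$, one observes
$$
y_{ij}=Y_i(t_j)+\epsilon_{ij},\qquad Y_i=(\mu+\delta Z_i)\circ h_i^{-1}. \tag{1}
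$$
Here $\mu$ is a fixed mean shape, $\delta\ge0$, the $Z_i$ are random functions, and the $h_i$ are random increasing bijections of $\mathcal T$. The errors are independent, with mean zero and variance $\sigma^2<\infty$. The target is the pairwise warping function $g_{ik}=h_i\circ h_k^{-1}$. It aligns the curves $f_i=\mu\circ h_i^{-1}$ exactly:
$$
f_i\circ g_{ik}=f_k. \tag{2}
$$

Fix $p\ge1$ and knots $a_j=Tj/(p+1)$, $j=0,\dots,p+1$. Let $\overline{\mathcal W}$ consist of the continuous nondecreasing functions $g$ that are linear between consecutive knots and satisfy $g(0)=0$ and $g(T)=T$. Their slopes lie in $[0,p+1]$. Let $\mathcal W$ be the subset of strictly increasing functions. The coefficient vector of $g$ is $\Theta_g=\{g(a_1),\dots,g(a_{p+1})\}^\top$.

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $\mathcal T$. Since a linear spline attains its largest absolute value at a knot,
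$$
\|g-g^*\|_\infty\le\|\Theta_g-\Theta_{g^*}\|\le p^{1/2}\|g-g^*\|_\infty,\qquad g,g^*\in\overline{\mathcal W}. \tag{3}
$$

*Assumption 1.* Each $Z_i$ has continuous sample paths.

*Assumption 2.* The function $\mu$ is continuously differentiable on $\mathcal T$ and is not constant on any nondegenerate interval.

*Assumption 3.* Each $g_{ik}$ belongs to $\mathcal W$, and there are constants $0<\omega_1<\omega_2<\infty$ such that $\omega_1\le\{h_i(t)-h_i(s)\}/(t-s)\le\omega_2$ for all $i$ and all $s<t$.

### 2.2. Estimation

For a kernel $K$ and a bandwidth $b$, the local linear smoother is $\widehat Y_i(t)=\widehat\alpha_0$, where $(\widehat\alpha_0,\widehat\alpha_1)$ minimizes
$$
\sum_{j=1}^m K\Big(\frac{t-t_j}{b}\Big)\{y_{ij}-\alpha_0-\alpha_1(t_j-t)\}^2. \tag{4}
$$

*Assumption 4.* The kernel is a nonnegative Lipschitz function whose support is $[-1,1]$. As $m\to\infty$, $b\to0$ and $mb\to\infty$.

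These four assumptions follow from the model and Assumptions 2–6 of Tang & Müller (2008). We do not need their second derivatives of $\mu$, or their differentiability, moment, centring and independence conditions on the $Z_i$.

With $\mathrm{id}(t)=t$ and $\lambda\ge0$, the synchronization criterion is
$$
\widehat C_\lambda(g)=\|\widehat Y_i\circ g-\widehat Y_k\|_2^2+\lambda\|g-\mathrm{id}\|_2^2 .
$$
Let $\widehat g_{ik}\in\overline{\mathcal W}$, with coefficient vector $\widehat\Theta_{g_{ik}}$, be any estimator for which
$$
\widehat C_\lambda(\widehat g_{ik})\le\widehat C_\lambda(g_{ik}). \tag{5}
$$
A minimizer over any subset of $\overline{\mathcal W}$ containing $g_{ik}$ satisfies (5). The estimator of Tang & Müller is therefore covered, whether or not slope bounds are enforced in the minimization, and it need not be unique.

### 2.3. Rates of convergence

Put $S_i=\max_{1\le l\le m}|\sum_{j=1}^l\epsilon_{ij}|$.

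**Theorem 1.** *Under Assumptions 1–4, there are nonrandom constants $C$ and $m_0$, not depending on $i,k,n,\delta$ or $\lambda$, such that for $m\ge m_0$ every estimator satisfying (5) obeys*
$$
\|\widehat g_{ik}-g_{ik}\|_\infty\le\|\widehat\Theta_{g_{ik}}-\Theta_{g_{ik}}\|\le C\Big\{\lambda^{1/2}+\delta(\|Z_i\|_\infty+\|Z_k\|_\infty)+b+\frac{S_i+S_k}{mb}\Big\}. \tag{6}
$$
*In particular, if $b$ is of order $m^{-1/5}$, then for any $1\le i,k\le n$,*
$$
\|\widehat\Theta_{g_{ik}}-\Theta_{g_{ik}}\|=O\{(\delta^2+\lambda)^{1/2}\}+O_p(m^{-1/5}), \tag{7}
$$
$$
\sup_{t\in\mathcal T}|\widehat g_{ik}(t)-g_{ik}(t)|=O\{(\delta^2+\lambda)^{1/2}\}+O_p(m^{-1/5}). \tag{8}
$$
*The $O$ term holds for each realization of the curves, with constant $C(1+\|Z_i\|_\infty+\|Z_k\|_\infty)$.*

Statements (7) and (8) are the conclusions of Theorem 1 of Tang & Müller (2008). The proof is in the Appendix.

*Remark 1.* The original statement does not say what the constant in the $O$ term may depend on. Ours can be taken nonrandom if the $Z_i$ are uniformly bounded, but no nonrandom constant works in general, even under the original assumptions.

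To see this, take $T=p=1$, $\mu=h_i=\mathrm{id}$, $\sigma=\lambda=0$ and $Z_i\equiv\xi_i$, with independent standard normal $\xi_i$. Then $\widehat Y_i(t)=t+\delta\xi_i$. In terms of $x=g(1/2)-1/2$ and $d=\delta(\xi_k-\xi_i)$, $i\ne k$, the criterion is $x^2/3-xd+d^2$. Thus, for each realization, the estimation error is $3\delta|\xi_k-\xi_i|/2$ once $\delta$ is small. If $\delta=m^{-1/10}$, then for every fixed $C_0$ the quantity $m^{1/5}(\|\widehat\Theta_{g_{ik}}-\Theta_{g_{ik}}\|-C_0\delta)$ tends to infinity with positive probability.

*Remark 2.* Inequality (6) is proved realization by realization. If $\omega_1$ and $\omega_2$ are allowed to depend on $(h_i,h_k)$, then $C$ becomes a finite random variable not depending on $m$, and (7) and (8) still hold.

Because $C$ is the same for all pairs under Assumption 3, the bound (6) can be averaged. This gives a rate for the global warping estimator, defined by $\widehat h_k^{-1}=n^{-1}\sum_{i=1}^n\widehat g_{ik}$ when the $\widehat g_{ik}$ lie in $\mathcal W$.

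**Corollary 1.** *In addition to the conditions for (8), suppose that the $h_i$ are independent copies of a random $h\in\mathcal W$ with $E\{h(t)\}=t$, and that the $Z_i$ are independent copies of a process $Z$ with $E\|Z\|_\infty<\infty$. Then*
$$
\|\widehat h_k-h_k\|_\infty=O\{(\delta^2+\lambda)^{1/2}\}+O_p(m^{-1/5}+n^{-1/2}).
$$

The moment condition holds under the original assumptions, since $\|Z\|_\infty\le|Z(0)|+\int_{\mathcal T}|Z'|$. The term $n^{-1/2}$ is absent from Corollary 1 of Tang & Müller (2008). It arises because even the exact pairwise functions average to $\bar h\circ h_k^{-1}$, where $\bar h=n^{-1}\sum_i h_i$, rather than to $h_k^{-1}$.

## APPENDIX

### Auxiliary results and proofs

**Lemma A1.** *Under Assumptions 1–4, there are nonrandom constants $C_1$ and $m_0$ such that, for $m\ge m_0$, all $i$ and all $\delta\ge0$, the smoother is well defined on $\mathcal T$ and*
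$$
\|\widehat Y_i-f_i\|_\infty\le C_1\{b+\delta\|Z_i\|_\infty+S_i/(mb)\}.
$$

*Proof.* Fix $t\in\mathcal T$, and put $x_j=(t-t_j)/b$, $z(x)=(1,x)^\top$ and $\kappa(x)=K(x)z(x)$. The normal equations for (4) can be written as
$$
M(t)\begin{pmatrix}\widehat Y_i(t)-f_i(t)\\-b\widehat\alpha_1\end{pmatrix}=\frac1{mb}\sum_{j=1}^m\kappa(x_j)\{Y_i(t_j)-f_i(t)\}+\frac1{mb}\sum_{j=1}^m\kappa(x_j)\epsilon_{ij}, \tag{A1}
$$
where $M(t)=(mb)^{-1}\sum_jK(x_j)z(x_j)z(x_j)^\top$.

For $b<T/2$, the grid $x_1,\dots,x_m$, of mesh $T/(mb)$, fills at least one of the intervals $J=(0,1)$ and $J=(-1,0)$. The terms of $M(t)$ are nonnegative definite, and those with $x_j\in J$ form a Riemann sum for $T^{-1}\int_JKzz^\top$, with error $O\{(mb)^{-1}\}$ uniformly in $t$. For either $J$ this integral is positive definite, since $K$ is positive on a subinterval of $J$. Hence $M(t)^{-1}$ exists and is bounded uniformly in $t$ and in large $m$.

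It remains to bound the two sums in (A1). The first has at most $2mb/T+1$ nonzero terms. In each of them $|t_j-t|\le b$, so that
$$
|Y_i(t_j)-f_i(t)|\le b\|\mu'\|_\infty/\omega_1+\delta\|Z_i\|_\infty .
$$
For the second, put $s_l=\sum_{j\le l}\epsilon_{ij}$ and sum by parts:
$$
\sum_{j=1}^m\kappa(x_j)\epsilon_{ij}=\kappa(x_m)s_m+\sum_{j=1}^{m-1}\{\kappa(x_j)-\kappa(x_{j+1})\}s_j .
$$
Since $\kappa$ is bounded and has finite total variation, the norm of this vector is at most a constant times $S_i$. ∎

**Lemma A2.** *Under Assumption 2, there is $c>0$, depending only on $\mu,T,p,\omega_1$ and $\omega_2$, such that for all $h_i,h_k$ satisfying Assumption 3 and all $g\in\overline{\mathcal W}$,*
$$
\|f_i\circ g-f_k\|_2\ge c\,\|g-g_{ik}\|_\infty .
$$

*Proof.* The divided difference $D(x,y)=\int_0^1\mu'\{y+s(x-y)\}\,ds$ is continuous on $\mathcal T^2$ and satisfies
$$
\mu(x)-\mu(y)=D(x,y)(x-y),\qquad D(x,x)=\mu'(x).
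$$
We may suppose that $r=\|g-g_{ik}\|_\infty>0$. Put
$$
u=h_i^{-1}\circ g,\qquad v=h_i^{-1}\circ g_{ik}=h_k^{-1},\qquad w=(g-g_{ik})/r .
$$
Assumption 3 and $r\le T$ give $r|w|/\omega_2\le|u-v|\le T|w|/\omega_1$. Therefore
$$
\|f_i\circ g-f_k\|_2=\|D(u,v)(u-v)\|_2\ge(r/\omega_2)\,\|D(u,v)w\|_2,
$$
and it suffices to bound $\|D(u,v)w\|_2$ away from zero over all admissible $h_i,h_k$ and $g$.

Suppose instead that it tends to zero along a sequence. The functions $u,v,w$ are uniformly bounded, with Lipschitz constants at most $(p+1)/\omega_1$, $1/\omega_1$ and $2(p+1)/T$, respectively. The last bound holds because $w$ is a linear spline on the fixed knots with $\|w\|_\infty=1$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous triple, again denoted by $(u,v,w)$, with
$$
D(u,v)w\equiv0,\qquad |u-v|\le T|w|/\omega_1,\qquad\|w\|_\infty=1. \tag{A2}
$$
The limits $u$ and $v$ are nondecreasing and vanish at $0$. Moreover, $v$ is strictly increasing, since its difference quotients remain at least $1/\omega_2$.

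The first two relations in (A2) give $D(u,v)(u-v)\equiv0$, that is, $\mu\circ u=\mu\circ v$. A continuous nondecreasing change of time preserves total variation, so taking the total variation of both sides over $[0,t]$ gives
$$
\int_0^{u(t)}|\mu'(x)|\,dx=\int_0^{v(t)}|\mu'(x)|\,dx,\qquad t\in\mathcal T .
$$
By Assumption 2, this forces $u=v$. The first relation in (A2) now reads $\mu'(v)w\equiv0$. But $w$ is nonzero on some nondegenerate interval $I$, so $\mu'$ vanishes on the nondegenerate interval $v(I)$, contrary to Assumption 2. ∎

*Proof of Theorem 1.* Put $\eta=T^{1/2}(\|\widehat Y_i-f_i\|_\infty+\|\widehat Y_k-f_k\|_\infty)$. For every $g\in\overline{\mathcal W}$, the functions $\widehat Y_i\circ g-\widehat Y_k$ and $f_i\circ g-f_k$ differ by at most $\eta$ in $L^2$. At $g=g_{ik}$ the second function vanishes, by (2), and the penalty is at most $\lambda T^3$. Lemma A2 and (5) therefore give
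$$
c\,\|\widehat g_{ik}-g_{ik}\|_\infty\le\|f_i\circ\widehat g_{ik}-f_k\|_2\le\eta+\widehat C_\lambda(\widehat g_{ik})^{1/2}\le\eta+\widehat C_\lambda(g_{ik})^{1/2}\le2\eta+(\lambda T^3)^{1/2}.
$$
Bounding $\eta$ by Lemma A1 and using (3) proves (6).

Doob's inequality states that $E(\max_{l\le m}s_l^2)\le4E(s_m^2)$ for any square-integrable martingale $s_1,\dots,s_m$ (Doob, 1953, Ch. VII). Thus $E(S_i^2)\le4\sigma^2m$. For $b$ of order $m^{-1/5}$, it follows that
$$
b+(S_i+S_k)/(mb)=O(m^{-1/5})+O_p(m^{-3/10})=O_p(m^{-1/5}).
$$
Since $\delta$ and $\lambda^{1/2}$ are both at most $(\delta^2+\lambda)^{1/2}$, (7) and (8) follow from (6). ∎

*Proof of Corollary 1.* With $s=\widehat h_k(t)$, we have $\widehat h_k(t)-h_k(t)=h_k\{h_k^{-1}(s)\}-h_k\{\widehat h_k^{-1}(s)\}$. Since $n^{-1}\sum_ig_{ik}=\bar h\circ h_k^{-1}$, this gives
$$
\omega_2^{-1}\|\widehat h_k-h_k\|_\infty\le\|\widehat h_k^{-1}-h_k^{-1}\|_\infty\le\frac1n\sum_{i=1}^n\|\widehat g_{ik}-g_{ik}\|_\infty+\|\bar h-\mathrm{id}\|_\infty .
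$$
Apply (6) to each term of the sum. The averages $n^{-1}\sum_i\|Z_i\|_\infty$ are almost surely bounded in $n$ by the strong law of large numbers, and $E(n^{-1}\sum_iS_i)\le2\sigma m^{1/2}$. Hence the first term on the right has the order in (8). The second is the largest absolute value, over $p$ knots, of an average of independent, bounded, centred variables, and so is $O_p(n^{-1/2})$. ∎
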